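# On exponential lower bounds for the finite convergence of the Monotone Structural Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** On linear systems with $m$ constant control procedures, the Monotone Structural Evolution (MSE) with exact optimization of switching times is known to terminate. If the system is scalar, it needs at most $m$ iterations. It is shown that the worst case is exponential in $m$ already in dimension two. For every value of the generation parameter and every odd $m\ge3$, there is a problem for the two-input double integrator, with a smooth convex cost, on which every run from a given start has exactly $2^{(m+1)/2}-1$ iterations. An exponential bound is also proved for one fixed third-order system with a fixed convex quadratic cost, the procedures being rational vectors of polynomial size. Neither bound depends on how stationary switching times are found. For scalar maximum-distance problems with positive feedbacks and globally optimized switching times, the count is at most $m^2+1$ if the feedbacks cross pairwise at most once, and can be $2^{m-1}$ if they cross twice. All counts refer to exact stationarity.

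**Keywords:** optimal control, monotone structural evolution, mode insertion, finite convergence, worst-case complexity

## 1. Introduction

The Monotone Structural Evolution (MSE, see Szymkat and Korytowski, 2003, 2007) builds controls from a finite stock of procedures. It alternates between optimizing the switching times and inserting a new arc where the cost falls steeply enough. Arcs that shrink to a point are discarded. An attractive property of the method is that it may arrive at the optimal control structure after finitely many insertions.

Korytowski and Szymkat (2016), developing the analysis of Axelsson et al. (2008), proved convergence of two MSE algorithms and gave several sufficient conditions for termination. Two of them concern us here. Their Observation 3 states that the basic algorithm is finite for every system $\dot x=Ax+u$ with constant procedures, provided the switching times of each iterate minimize the cost for its structure. The proof rests on counting structures. Their Observation 6 gives a much better estimate for scalar systems: if the vector fields of the $m$ procedures never meet, at most $m$ iterations are made. It is natural to ask how far an estimate of this kind, or any polynomial estimate, can be extended.

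The aim of this paper is to answer that question. The following holds for every value of the parameter $\gamma\in\,]0,1]$ which controls the insertions, with suitable stocks and starting decisions.

- For the double integrator with two inputs, $2r+1$ constant procedures and a smooth convex cost depending on $r$ and $\gamma$, the MSE makes exactly $2^{r+1}-1$ iterations (Theorem 1).
- With one more integrator, the fixed cost $x_1+\frac12x_3^2$ and $5r+1$ constant procedures of polynomial bit size, it makes at least $2^{r+1}$ iterations (Theorem 2).

Both theorems cover every admissible choice of insertions and every way, local or global, of finding stationary switching times. In both, the optimal control is unique and uses each procedure once. For scalar maximum-distance problems with positive feedbacks and global optimization of switching times, a polynomial estimate survives one crossing of each pair of vector fields and fails with two (Theorem 3).

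The closest earlier results concern active-set methods. They begin with the example of Klee and Minty (1972) for the simplex method. De Loera, Haddock and Rademacher (2020) found an exponential example for Wolfe's minimum-norm-point method. Disser and Mosis (2026) treated Wolfe's original insertion rule and the Lawson–Hanson algorithm, and Bach et al. (2025) obtained a bound for all pivot rules in convex maximization. The dimension grows in all these constructions. For the simplex method and Wolfe's method it must grow, since $m$ constraints or points in a fixed dimension give only polynomially many bases. The MSE has no such protection, because a control for a system with two states may contain an arbitrary subset of the stock.

Our constructions are binary counters in which a heavy part resets the lighter ones. This device is well known, in particular from the planar examples of Englert, Röglin and Vöcking (2014) for the 2-Opt heuristic and of Vattani (2011) for $k$-means. Convex costs with prescribed gradient directions were used for counterexamples by Bolte and Pauwels (2022). No result of these papers is needed in the proofs.

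Section 2 recalls the method. Section 3 treats the double integrator, and Section 4 the quadratic cost, with one technical proof deferred to Section 5. Scalar systems are discussed in Section 6. The paper ends with upper bounds and a discussion of the limits of the results.

Throughout, the problem is to minimize $q(x(T))$ on the trajectories of
$$\dot x(t)=f(x(t),u(t)),\quad u(t)\in U,\quad t\in[0,T],\quad x(0)=x^0\in\mathbb R^n,$$
where $T$ and $x^0$ are given and $q$ is continuously differentiable.

## 2. The MSE algorithms and their runs

The *stock* $\Xi$ is a set of $m$ functions $P:\mathbb R^n\to U$, called *procedures*. We write $f_P(x)=f(x,P(x))$. A *decision* $\xi=(S,\tau)$ consists of a *structure* $S=(S_1,\dots,S_l)\in\Xi^l$ and *nodes* $0=\tau_0\le\dots\le\tau_l=T$. It applies the procedure $S(t)=S_i$ on $[\tau_{i-1},\tau_i[$, and its cost is denoted by $\Sigma(\xi)$. A *reduction* deletes arcs of zero length and merges equal neighbors.

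Let $x$ be the trajectory of a reduced decision, and let $\psi$ solve
$$\dot\psi=-\Big(\frac{\partial f_{S(t)}}{\partial x}(x(t))\Big)^{\!\top}\psi,\qquad \psi(T)=-\partial q(x(T)).$$
The derivative of $\Sigma$ with respect to an inner node is the jump of $\psi(t)^\top f_{S(t)}(x(t))$ at that node. A reduced decision is *node-stationary* if all these jumps vanish. Its *slope indices* are
$$D_{P,\theta}(\xi)=\psi(\theta)^\top\big(f_{S(\theta)}(x(\theta))-f_P(x(\theta))\big),\qquad D(\xi)=\min_{P\in\Xi}\ \min_{0\le\theta\le T}D_{P,\theta}(\xi).$$
The basic algorithm of Korytowski and Szymkat (2016) can be stated as follows.

**Algorithm 1.**

*Step 0.* Fix $\gamma\in\,]0,1]$, take a decision $\xi^0$ as the current one, and put $k:=1$.

*Step 1.* Move the nodes of the current decision and make reductions, to obtain a node-stationary decision $\xi^k$. It is required that $\Sigma(\xi^1)\le\Sigma(\xi^0)$, and $\Sigma(\xi^k)<\Sigma(\xi^{k-1})$ for $k>1$.

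*Step 2.* Stop if $D(\xi^k)=0$. If not, pick $P$ and $\theta$ with $D_{P,\theta}(\xi^k)\le\gamma D(\xi^k)$, and insert an arc of $P$ of zero length at $\theta$ (a *spike generation*). Increase $k$ by one and go to Step 1.

Their Algorithm 2 additionally widens the spike by an Armijo linesearch before Step 1, overwriting the neighboring arcs.

We call Step 1 *global* if it returns the reduction of a minimizer of $\Sigma$ over all nodes of the structure it has received. A global step always exists and meets the requirements of Step 1. It also satisfies the assumption on switching times in the Observation 3 quoted above.

Theorems 1 and 2 use very little about the algorithms. Call $P$ *eligible* at $\xi$ if $\min_\theta D_{P,\theta}(\xi)\le\gamma D(\xi)<0$. A *run from* $\xi^0$ is any sequence $\xi^1,\xi^2,\dots$ of node-stationary decisions such that:

(i) $\Sigma(\xi^1)\le\Sigma(\xi^0)$, and $\xi^1$ uses only procedures of $\xi^0$,

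(ii) $\Sigma(\xi^{k+1})<\Sigma(\xi^k)$, and every procedure of $\xi^{k+1}$ occurs in $\xi^k$ or is eligible at $\xi^k$,

(iii) the sequence ends at $\xi^k$ if and only if $D(\xi^k)=0$.

The number of terms is the *number of iterations*. Both algorithms produce runs. So do variants which insert several eligible spikes at once or rearrange the arcs.

The linear examples concern the system
$$\dot x_1=x_2+u_1,\quad \dot x_2=u_2,\quad \dot x_3=u_3,\quad x(0)=0,\tag{1}$$
or the *double integrator*, formed by its first two equations. The procedures are constant vectors and $U=\operatorname{conv}\Xi$. Put $c_P(t)=P_1+(T-t)P_2$. Every affine function is of this form for exactly one pair $(P_1,P_2)$. Given a decision $\xi$, let $p=\partial q(x(T))$ and
$$\ell_P(t)=-\psi(t)^\top P=p_1c_P(t)+p_2P_2+p_3P_3 .$$
A reduced decision is node-stationary exactly when $t\mapsto\ell_{S(t)}(t)$ is continuous, and then
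$$D_{P,\theta}(\xi)=\ell_P(\theta)-\ell_{S(\theta)}(\theta).\tag{2}$$

Every control $u$, with trajectory $x_u$, satisfies $p^\top x_u(T)=-\int_0^T\psi^\top u\,dt$. Hence, if $q$ is convex, the lines $\ell_P$ are distinct and $D(\xi)=0$, then $\xi$ gives the unique optimal control.

The horizon is immaterial. Replace $t$ by $t/T$, $P$ by $(TP_1,T^2P_2,TP_3)$, and $q$ by $q(x_1,x_2/T,x_3)$. This gives a problem on $[0,1]$ with the same costs and with all slope indices multiplied by $T$. The theorems are stated for $T=1$ and proved with convenient horizons.

We shall repeatedly use one elementary fact. Consider a finite family of continuous functions on $\mathbb R$, any two of which agree at finitely many points. A *path* in that family is a continuous function on an interval, made of finitely many pieces of its members.

**Lemma 1.** *Let a member $g$ meet no other member on an interval $I$ in the domain of a path $G$. Then $G-g$ is positive throughout $I$, negative throughout $I$, or zero throughout $I$.*

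**Proof.** The interval $I$ is the disjoint union of the set where $G=g$ and the set where $G$ equals another member. Both sets are closed in $I$, so one is empty. The claim follows by continuity. ■

In a family of lines, the *segment* of $g$ is the interval on which $g$ is strictly below all the others. By Lemma 1, a path either *follows* $g$ on the whole segment, as far as the path is defined there, or *avoids* $g$ on it. In the latter case the path is nowhere below the minimum of the remaining lines.

From now on $\gamma$ is fixed, and $\beta=1/\lceil32/\gamma\rceil$.

## 3. An exponential example in the plane

For the double integrator, suppose that $\partial q(x(T))=\mu(1,-y)$ with $\mu>0$. Then $\ell_P(t)=\mu c_P(t+y)$. A node-stationary decision is therefore described by a path $G(s)=c_{S(s-y)}(s)$ on the *window* $[y,y+T]$. Also, for every decision and every real $y'$,
$$x_1(T)-y'x_2(T)=\int_0^Tc_{S(t)}(t+y')\,dt.\tag{3}$$
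We shall choose a cost that moves the window back and forth. Each move to the right removes the arcs near the left end, and they have to be generated again.

Fix $r\ge1$, and put $N=144\beta^{-2r}$ and $T=N^{r+1}$. The stock consists of the procedures numbered $0,\dots,2r$, with the lines
$$c_0=0,\qquad c_{2i-1}(s)=\beta^{2i-1}\Big(\frac s{N^i}-1\Big),\qquad c_{2i}(s)=\beta^{2i}\Big(\frac s{2N^i}-1\Big),\qquad i=1,\dots,r.$$
Lines $2i-1$ and $2i$ form *level* $i$. No two lines meet to the right of $2N^r$.

Let $I_{2i-1}=[\frac14N^i,\frac12N^i]$ and $I_{2i}=[N^i,\frac54N^i]$. On $I_j$ we have $c_j\le-\frac38\beta^j$, whereas $c_l\ge0$ for $l<j$ and $c_l\ge-\beta^{j+1}$ for $l>j$. Thus
$$c_j\le c_l-\tfrac14\beta^j\quad\text{on } I_j,\quad l\ne j.\tag{4}$$
For $W\subset\{1,\dots,2r\}$ let $F_W=\min\{c_j: j\in W\cup\{0\}\}$. On $[0,\infty[$ this function is nondecreasing, takes values in $[-1,0]$, and vanishes beyond $2N^r$.

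Define sets $W_k$ and numbers $y_k$, beginning with $W_1=\emptyset$ and $y_1=0$. For odd $k$, let $i$ be the lowest level absent from $W_k$, and put
$$W_{k+1}=\{j\in W_k:j>2i\}\cup\{2i-1\},\quad y_{k+1}=2N^{i-1},$$
$$W_{k+2}=W_{k+1}\cup\{2i\},\quad y_{k+2}=0.$$
These two steps add one to a binary counter whose digits are the levels. All levels are present for the first time at $k=K=2^{r+1}-1$.

**Example 1.** For $r=2$ the successive sets are $\emptyset$, $\{1\}$, $\{1,2\}$, $\{3\}$, $\{3,4\}$, $\{1,3,4\}$, $\{1,2,3,4\}$. The corresponding values of $y_k$ are $0,2,0,2N,0,2,0$.

For the step from $k$ to $k+1$, denote the added line by $\nu$ and its level by $i$. Put $e=2N^{i-1}$ and $V=W_k\cup\{\nu\}$. Then $\{y_k,y_{k+1}\}=\{0,e\}$. Lines of levels below $i$ are nonnegative on $[e,\infty[$, so $F_V=F_{W_{k+1}}$ on $[y_{k+1},\infty[$. By (4) and the inequality $F_{W_k}-F_V\le\max(0,-c_\nu)$,
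$$3e+3\le\tfrac1{16}\beta^\nu N^i\le\int_e^\infty(F_{W_k}-F_V)\,ds\le\beta^\nu N^i.\tag{5}$$
Introduce the affine functions
$$L_k(x)=x_1-y_kx_2-\int_{y_k}^\infty F_{W_k}\,ds,\qquad k=1,\dots,K.$$
If $|x_2|\le1$, then $L_{k+1}(x)-L_k(x)$ differs from the integral in (5) by at most $2e$. Hence
$$L_{k+1}(x)\ge L_k(x)+3\quad\text{if }|x_2|\le1.\tag{6}$$

**Lemma 2.** *There is a convex function $q\in C^\infty(\mathbb R^2)$ whose gradient has the form $\mu(1,-y)$, with $\mu>0$ and $y\ge0$, at every point. Moreover, if $x$ is the terminal state of a decision and $L_l(x)\ge0$, then the value of $y$ at $x$ satisfies*
$$y\in\operatorname{conv}\{y_j:\ j\le l,\ L_j(x)>-3\}.$$

**Proof.** Let $C$ bound all $|L_j|$ on the unit neighborhood of the set of terminal states, and let $\varepsilon=1/(C+2)$. Convolve the function $\max_j\varepsilon^j(L_j+2)$ with a smooth nonnegative kernel of unit mass. Choose the support of the kernel in a ball of radius at most 1, so small that no $L_j$ varies by more than $\frac12$ on it.

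The result $q$ is smooth and convex. Its gradient at $x$ is a convex combination of the vectors $\varepsilon^j(1,-y_j)$, over the indices $j$ which attain the maximum somewhere in the ball about $x$. If $x$ is a terminal state and $L_l(x)\ge0$, the $l$th term is at least $\frac32\varepsilon^l$ in that ball. The terms with $j>l$ are at most $\varepsilon^l$ there, and those with $L_j(x)\le-3$ are negative. ■

**Theorem 1.** *For every $\gamma\in\,]0,1]$ and $r\ge1$ there are a stock of $m=2r+1$ constant procedures for the double integrator on $[0,1]$, and a convex $C^\infty$ cost with $\partial_1q>0$, such that every run from the decision $u\equiv0$ has exactly $2^{r+1}-1$ iterations. The optimal control is unique and has $m$ arcs.*

**Proof.** Take the stock above and the cost of Lemma 2. We show by induction that $\xi^k$ has the window $[y_k,y_k+T]$ and the path $F_{W_k}$. The decision $\xi^1$ is $u\equiv0$. Since $L_1(0)=0$, Lemma 2 gives the claim for $k=1$.

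Assume the claim for some $k<K$. By (2) and (4), line $\nu$ has a slope index not greater than $-\frac14\mu\beta^\nu$. A line $j<\nu$ belongs to $W_k$ or is nonnegative on the window, so its slope indices are nonnegative. The slope indices of a line $j>\nu$ are at least $-\mu\beta^{\nu+1}$. As $\beta<\gamma/4$, only $\nu$ is eligible.

Thus $\xi^{k+1}$ exists and uses only lines of $V\cup\{0\}$. Let $x$ be its terminal state, $[y,y+T]$ its window and $G$ its path. Then
$$L_k(x)<0\le L_{k+1}(x).\tag{7}$$
The first inequality follows from convexity and the decrease of cost, since $L_k$ vanishes at the terminal state of $\xi^k$. The second follows from (3).

We first bound the window. Since $y\ge0$, there is no inner node after the time $2N^r$. If the last procedure were not $0$, formula (3) would give
$$L_k(x)\ge-2N^r+\int_{2N^r}^Tc_{2r}(t)\,dt>0,$$
contrary to (7). So $G$ is nondecreasing and ends at zero. Consequently $-1\le G\le0$ and $x_2=G(y)-G(y+T)=G(y)$. By (6) and (7), $L_j(x)<-3$ for $j<k$, and Lemma 2 yields $0\le y\le e$. Applying (3) with $y'=y$, we obtain
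$$\Big|L_k(x)-\int_e^{y+T}(G-F_{W_k})\,ds\Big|\le3e.\tag{8}$$
Together with (5) and (7), this implies
$$\int_e^{y+T}(G-F_V)\,ds<2\beta^\nu N^i.\tag{9}$$

Next we identify the path, taking segments in the family $V\cup\{0\}$. We know that $G$ follows $c_0$. Let $j\in W_k$ have level $l\ge i$. If $G$ avoided $c_j$, the integral in (9) would be at least $\beta^jN^l/16$, by (4). This number is at least $2\beta^\nu N^i$, because either $j=\nu-1$ or $l>i$. Hence $G$ follows all these lines.

Suppose that $G$ avoids $c_\nu$, so that $G\ge F_{W_k}$. If $y_k=0$, monotonicity of $F_{W_k}$ gives
$$x_1=\int_y^{y+T}G\,ds+yG(y)\ge\int_0^\infty F_{W_k}\,ds,$$
that is, $L_k(x)\ge0$. If $y_k=e$, then $V$ has no line of level below $i$. The path then follows every line other than $c_\nu$, so it does not use $c_\nu$ at all, and (3) again gives $L_k(x)\ge0$. Both cases contradict (7).

Therefore $G=F_V$ on $[e,y+T]$, and on the whole window if $y_k=e$. By (5) and (8), $L_k(x)\le-3$. Lemma 2 now gives $y=y_{k+1}$, whence $G=F_{W_{k+1}}$ on the window. The induction is complete.

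The path of $\xi^K$ is the minimum of all the lines. So $D(\xi^K)=0$, and $\xi^K$ gives the unique optimal control. By (4), it uses every procedure once. ■

## 4. On the number of iterations with a fixed quadratic cost

The cost in Theorem 1 is assembled from exponentially many pieces, and one might attribute the slow convergence to that. We now take system (1) with
$$q(x)=x_1+\tfrac12x_3^2.$$
In this section and the next, $y=x_3(T)$, so that $\ell_P=c_P+yP_3$. Each digit of the counter will occupy its own time interval. The digits interact only through $y$.

We begin with a model of one digit. Put $a_k=\beta^k$, $k=0,\dots,4$. The six *letters* are $0$, $1$ and the *inner* letters $a_1,\dots,a_4$. Define
$$\lambda_a(s)=a^2-2as,\qquad \pi(0)=0,\qquad \pi(a_k)=\alpha_ka_k,$$
$$(\alpha_0,\dots,\alpha_4)=(0,\ 3,\ 2,\ 2+\beta^2,\ 1+\beta^2).$$
Given a real $z$, consider the paths on $\mathbb R$ in the family of six lines $\lambda_a+z\pi(a)$ which begin with the letter $0$ and end with the letter $1$. The sequence of letters along such a path is a *$z$-feasible word*. Two lines meet only once, so there are finitely many words that are feasible for some $z$.

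The node between consecutive letters $b,b'$ lies at
$$s=\frac{b+b'}2+\frac z2\,\frac{\pi(b')-\pi(b)}{b'-b}.\tag{10}$$
Summing over the pairs of consecutive letters of a word $\omega$, put
$$E(\omega)=\sum\frac{(b'-b)^3}{12},\quad R(\omega)=\sum\frac{\pi(b)+\pi(b')}2(b'-b),\quad \kappa(\omega)=\sum\frac{(\pi(b')-\pi(b))^2}{2(b'-b)}.$$
Let $b(s)$ be the letter used at $s$. Integrating piecewise over an interval that contains all the nodes, and using $\lambda_a(s)=(s-a)^2-s^2$, we get
$$\int\pi(b(s))\,ds=R(\omega)-z\kappa(\omega),\qquad \int\lambda_{b(s)}(s)\,ds=\text{const}+E(\omega)+\tfrac12z^2\kappa(\omega).\tag{11}$$
The constant depends only on the interval.

A special part is played by the increasing words
$$Z_0=(0,1),\qquad Z_k=(0,a_k,\dots,a_1,1),\quad k=1,\dots,4.$$
They are $0$-feasible. Whenever $Z_k$ is $z$-feasible, its path is concave, and so it is the minimum of its own lines.

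**Lemma 3.**

*(i) $R(Z_2)=R(Z_4)=:R_*\in\,]0,\frac12[$, while $R(Z_1)>R_*$ and $R(Z_3)>R_*$.*

*(ii) Let $\omega$ be $0$-feasible and $E(\omega)\le E(Z_k)$. If all its letters occur in $Z_k$, then $\omega=Z_k$. If $k\le3$ and all its letters occur in $Z_{k+1}$, then $\omega\in\{Z_k,Z_{k+1}\}$.*

*(iii) For $z\ge1$ the only $z$-feasible word is $Z_0$, and its path is the minimum of all six lines.*

*(iv) For small $|z|$, a word is $z$-feasible if and only if it is $0$-feasible. If the letter $a$ is absent from $Z_k$, the minimum of $\lambda_a+z\pi(a)$ minus the path of $Z_k$ is attained at the first node, and equals $-a(a_k-a)+O(|z|)$.*

**Proof.** (i) We have $R(Z_0)=0$ and $R(Z_{k+1})-R(Z_k)=\frac12\beta^{2k+1}(\alpha_{k+1}-\alpha_k)$. The four increments are $\frac32\beta$, $-\frac12\beta^3$, $\frac12\beta^7$ and $-\frac12\beta^7$.

(ii) The first assertion follows from (11), as the path of $Z_k$ is the lowest path in its own lines. For the second, let $\omega\ne Z_{k+1}$. In the family of the lines of $Z_{k+1}$, its path follows the letters $0$ and $1$, so it avoids some inner letter $a$. Hence $E(\omega)$ is at least the value of $E$ on the word $Z_{k+1}$ with $a$ deleted, and equality holds only for that word.

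Deleting a letter at distances $d,d'$ from its neighbors increases $E$ by $\frac14dd'(d+d')$. For $a=a_{k+1}$ the deletion gives $Z_k$, and the increase is less than $\frac14\beta^{3k+1}$. For $a=a_l$ with $1\le l\le k$, the increase is at least $\frac14(1-\beta)^3\beta^{3l-2}>\frac14\beta^{3k+1}$. Thus $a=a_{k+1}$ and $\omega=Z_k$.

(iii) For an inner letter we have $\pi(a)\ge a$, and so
$$\lambda_a+z\pi(a)=a\lambda_1-a(1-a)+z\pi(a)>a\lambda_1\ge\min(\lambda_0,\lambda_1).$$
The segments of $\lambda_0$ and $\lambda_1$ are therefore $s<\frac12$ and $s>\frac12$. By Lemma 1 the path follows both.

(iv) No feasible word contains three consecutive letters $b,b',b$. So the consecutive numbers (10) of such a word are distinct at $z=0$, and they keep their order for small $|z|$. The difference in the second assertion is convex, and its slope changes sign at the node between $0$ and $a_k$. For $z=0$ that node is $a_k/2$, where the difference equals $a^2-aa_k$. ■

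We now assemble $r$ digits. In the rest of this section, all constants, including those in $O(\cdot)$, depend only on $\gamma$. Let $N=C_0r$, where $C_0$ is a sufficiently large integer constant. Put $T=r$, $M=N^{50r}$ and, for $i=1,\dots,r$,
$$t_i=i-\tfrac12,\qquad h_i=MN^{2-i},\qquad s_i(t)=\tfrac12+MN^{-9i}(t-t_i).$$
For every letter $a$ define the procedure $P=P_{i,a}$ by
$$c_P(t)=\sum_{j<i}h_j\lambda_1(s_j(t))+h_i\lambda_a(s_i(t)),\qquad P_3=\rho+MN^{-5i}\pi(a),\tag{12}$$
where $\rho=-r^{-1}R_*\sum_{i=1}^rN^{4i}$.

Note that $P_{i,1}=P_{i+1,0}$. The stock thus consists of the procedures $B_0=P_{1,0}$ and $B_i=P_{i,1}$, $i=1,\dots,r$, together with four *inner* procedures of each level $i$. This makes $5r+1$ in all. The starting decision $\xi^0$ has the structure $(B_0,\dots,B_r)$ and the inner nodes $t_1,\dots,t_r$.

Up to a term independent of $a$, the line $\ell_P$ of $P=P_{i,a}$ equals
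$$h_i\big(\lambda_a(s_i(t))+z_i\pi(a)\big),\qquad z_i=N^{-4i-2}y.\tag{13}$$
The next lemma says that the digits stay apart. Its proof is given in Section 5.

**Lemma 4.** *Let $\xi$ be node-stationary with $\Sigma(\xi)\le\Sigma(\xi^0)$, and let $1\le i\le r$. On $[i-1,i]$ the decision uses only the six procedures $P_{i,a}$, beginning with $B_{i-1}$ and ending with $B_i$. Every other procedure has positive slope indices on that interval.*

By Lemma 4 and (13), every term of a run from $\xi^0$ determines a $z_i$-feasible word $\omega_i$ at each level $i$. Put $\bar\kappa=N^{-2}\sum_i\kappa(\omega_i)$, so that $|\bar\kappa|\le\frac12$. Formulas (11) and (12) give
$$(1+\bar\kappa)\,y=\sum_{i=1}^rN^{4i}\big(R(\omega_i)-R_*\big),\tag{14}$$
$$\Sigma(\xi)=\Sigma_*+\sum_{i=1}^rN^{8i+2}E(\omega_i)+\tfrac12(1+\bar\kappa)\,y^2,\tag{15}$$
where $\Sigma_*$ does not depend on $\xi$. The words thus determine the cost, and every run is finite.

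Call a level *neutral* if its word is $Z_2$ or $Z_4$. Neutral levels contribute nothing to the sum in (14). Hence, if all levels above $l$ are neutral,
$$y=O(N^{4l})\quad\text{and}\quad z_i=O(N^{-2})\ \text{ for } i\ge l.\tag{16}$$
If in addition $\omega_l\in\{Z_1,Z_3\}$, then Lemma 3(i) shows that $yN^{-4l}$ exceeds a positive constant, and so
$$z_i\ge1\quad\text{for } i<l.\tag{17}$$
By Lemma 3(iii), this erases all the lower digits.

For $1\le j\le r$ and $0\le k\le3$, we say that a decision is in *phase* $(j,k)$ if all levels above $j$ are neutral and $\omega_j=Z_k$. When $k=2$, we also require that $\omega_i=Z_4$ for all $i<j$.

**Lemma 5.** *Let a term $\xi$ of a run from $\xi^0$ be in phase $(j,k)$. Then it has a successor $\xi'$, whose words above level $j$ are those of $\xi$. Moreover:*

*(i) if $k=0$, then $\omega'_j\in\{Z_0,Z_1\}$,*

*(ii) if $k\ge1$, then $\omega'_j=Z_{k+1}$,*

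*(iii) if $k\in\{1,3\}$, then $\omega'_i=Z_0$ for all $i<j$.*

**Proof.** We estimate the slope indices by (2), (13), (16) and Lemmas 3(iv) and 4. The procedure $P_{j,a_{k+1}}$ has a slope index not greater than $-\frac12h_j\beta^{2k+1}$, so $\xi'$ exists. The slope indices of the other absent inner procedures of level $j$ are at least $-2h_j\beta^{2k+2}$. Those of absent inner procedures of higher levels are at least $-h_j/N$. None of these other procedures is eligible. Consequently, $\omega'_j$ uses only letters of $Z_{k+1}$, and for $i>j$ the word $\omega'_i$ uses only letters of $\omega_i$.

If $k\in\{1,3\}$, then (17) and Lemma 3(iii) show that the inner procedures of levels below $j$ are neither present nor eligible. So $\omega_i=\omega'_i=Z_0$ for $i<j$, which proves (iii).

Since the cost decreases, some word changes. Let $l$ be the highest level with $\omega'_l\ne\omega_l$. If $l<j$ and $k=0$, the lemma holds. If $l<j$, then $k$ is neither 1 nor 3, by the previous paragraph. It remains to consider the case where $l\ge j$ or $k=2$.

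In that case all levels above $l$ are neutral in both decisions. By (16) and Lemma 3(iv), $\omega'_l$ is $0$-feasible. By (15) and (16),
$$0>\Sigma(\xi')-\Sigma(\xi)=N^{8l+2}\big(E(\omega'_l)-E(\omega_l)+O(N^{-2})\big).$$
The values of $E$ form a finite set independent of $N$, so $E(\omega'_l)\le E(\omega_l)$. If $l\ne j$, then $\omega_l\in\{Z_2,Z_4\}$ and $\omega'_l$ uses only letters of $\omega_l$ (for $l<j$, because $\omega_l=Z_4$). Lemma 3(ii) then gives $\omega'_l=\omega_l$, a contradiction. Hence $l=j$, and the same lemma gives $\omega'_j=Z_{k+1}$. ■

We can now prove our main theorem.

**Theorem 2.** *Consider system (1) on $[0,1]$ with the cost $x_1(1)+\frac12x_3(1)^2$. For every $\gamma\in\,]0,1]$ and $r\ge1$ there are a stock of $m=5r+1$ constant procedures and a decision $\xi^0$, such that every run from $\xi^0$ is finite and has at least $2^{r+1}$ iterations. The optimal control is unique and has $m$ arcs. For fixed $\gamma$, the components of the procedures and the nodes of $\xi^0$ are rational numbers with $O(r\log(r+1))$ bits.*

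**Proof.** The size of the data can be read off from (12). The decision $\xi^1$ has no inner procedures, so it is in phase $(r,0)$.

By Lemma 5 and finiteness, a run in phase $(j,0)$ later enters phase $(j,1)$. The next decision has $\omega_j=Z_2$, and is in phase $(j-1,0)$ if $j>1$. By induction, a run in phase $(j,0)$ reaches a decision with $\omega_1=\dots=\omega_j=Z_2$, and with the higher words unchanged.

Read a decision whose levels are all neutral as a binary number, with $Z_2$ for the digit 0, $Z_4$ for the digit 1, and level 1 least significant. We have just shown that the run reaches the number 0. Suppose it has reached $v<2^r-1$, and let $j$ be the position of the lowest zero digit. The decision is in phase $(j,2)$, and its successor is in phase $(j,3)$. The decision after that has $\omega_j=Z_4$ and $\omega_i=Z_0$ for $i<j$. By the previous paragraph, all the lower words then become $Z_2$. So the run reaches $v+1$.

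Each of these $2^r$ decisions is immediately preceded by one in phase $(1,1)$ or $(1,3)$. This gives at least $2^{r+1}$ iterations. At the last number all words are $Z_4$, and $y=0$ by (14). Lemma 4 then gives $D=0$. This decision uses every procedure once and yields the unique optimal control. ■

## 5. Proof of Lemma 4

Put $X=N^{10r}$, so that $M=X^5$, and let $\delta=X^{-2}$ and $\sigma_j=2N^{2-10j}$. We have $h_j\lambda_1(s_j(t))=-M^2\sigma_j(t-t_j)$ and $\lambda_a=a\lambda_1-a(1-a)$. For $P=P_{i,a}$, formula (12) therefore becomes
$$c_P=M^2(\bar c+d_P)-e_P,$$
where $\bar c(t)=-\sum_j\sigma_j(t-t_j)_+$, $e_P=h_ia(1-a)\in[0,MN]$, and
$$d_P(t)=\sum_{j<i}\sigma_j(t_j-t)_++\sigma_i\big(a(t_i-t)_++(1-a)(t-t_i)_+\big)+\sum_{j>i}\sigma_j(t-t_j)_+.$$
The function $d_P$ is nonnegative and has Lipschitz constant at most 1. Its zero set $J_P$ is $\{t_i\}$ for an inner procedure of level $i$. For $P=B_i$ it is the interval between $t_i$ and $t_{i+1}$, with $t_0=-\infty$ and $t_{r+1}=\infty$. Since $\beta^4\sigma_r\ge X^{-1}$,
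$$d_P(t)\ge X^{-1}\operatorname{dist}(t,J_P).\tag{18}$$

Write $d(t)=d_{S(t)}(t)$ for the decision $\xi$. Along $\xi^0$ the terms $d_P$ and $e_P$ vanish, and $x_3(T)^2=(r\rho)^2\le M$. The assumption $\Sigma(\xi)\le\Sigma(\xi^0)$ thus yields
$$M^2\int_0^Td\,dt+\tfrac12y^2\le rMN+M\le MX.$$
Hence $\int_0^Td\,dt\le\delta^2$ and $|y|\le\sqrt2X^3$. As $0\le P_3-\rho\le M$, we can write
$$\ell_P=M^2\bar c+y\rho+M^2(d_P+\varepsilon_P),$$
with constants $\varepsilon_P$ satisfying $|\varepsilon_P|\le(|y|+N)/M\le2\delta$.

By node-stationarity, the function $d(t)+\varepsilon_{S(t)}$ is continuous, and so it has Lipschitz constant at most 1. If $d$ exceeded $6\delta$ at some point, it would exceed $\delta$ on an interval of length $\delta$, contrary to the bound on its integral. So $d\le6\delta$, and (18) gives
$$\operatorname{dist}(t,J_{S(t)})\le6/X<\tfrac14,\qquad t\in[0,T].$$

If $|t-i|\le\frac14$ for an integer $i\in\{0,\dots,r\}$, only $S(t)=B_i$ satisfies this inequality. If $t\in[i-1,i]$ and $P$ is not one of the six procedures $P_{i,a}$, then $\operatorname{dist}(t,J_P)\ge\frac12$. Such a procedure is not used at $t$, and by (2) and (18)
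$$D_{P,t}(\xi)\ge M^2\big(\tfrac12X^{-1}-10\delta\big)>0.\qquad■$$

## 6. Scalar systems

Theorem 1 shows that the estimate by $m$ iterations has no polynomial counterpart in dimension two. We now keep $n=1$ and relax the other assumption of that estimate, namely that the vector fields never meet.

**Theorem 3.** *Let $\dot x=u\in\mathbb R$ and $q(x)=-x$. Let the $m$ procedures be positive, bounded $C^1$ functions on $\mathbb R$, and let Step 1 be global.*

*(i) If the difference of any two procedures has at most one zero, and changes sign there, then Algorithm 1 makes at most $m^2+1$ iterations.*

*(ii) For every $\gamma\in\,]0,1]$ and $m\ge2$ there is such a problem, with rational functions as procedures, any two of which meet exactly twice, on which Algorithm 1 makes exactly $2^{m-1}$ iterations from a one-arc decision. This holds for every admissible choice of spikes.*

**Proof.** Put $g_P=1/P$. The state increases with time, so a decision is described by its *profile* $G$, defined on $[x^0,x(T)]$ by $G(x(t))=g_{S(t)}(x(t))$. The integral of $G$ over that interval is $T$, and lowering the profile increases $x(T)$. The adjoint is positive, and $\psi f_{S(t)}$ is constant on each arc. Thus a reduced decision is node-stationary exactly when $G$ is a path in the family $\{g_P\}$. In that case, for some constant $H>0$,
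$$D_{P,\theta}=H\,\frac{g_P-G}{g_P}\,(x(\theta)).\tag{19}$$

(i) At each inner node of $\xi^k$, the later function lies below the earlier one to the right of their crossing. Otherwise, moving the switch would lower the profile. It follows that the profile $G_k$ is a restriction of the minimum $F$ of the functions it uses.

Let $P$ be inserted at $\theta$. The set $\{g_P<F\}$ is an intersection of intervals, so it is an interval $]\eta,\eta'[$, possibly unbounded, and it contains $x(\theta)$. If $\theta<T$, the generated structure can realize $\min(F,g_P)$, which is then the next profile.

If $\theta=T$, the procedure $P$ comes last in that structure. Switching to it at or beyond $\eta'$ brings no improvement. Every other profile is bounded below by the one that switches from $F$ to $g_P$ at $\max(\eta,x^0)$, which is therefore the next profile.

In both cases $G_{k+1}\le G_k$ on the domain of $G_k$, and $G_{k+1}=g_P<G_k$ on some open subinterval. The crossings cut each graph into at most $m$ open edges. Assign to this generation an edge of $g_P$ lying over a point of that subinterval. By Lemma 1, no later profile is above that edge anywhere, so the edge is never assigned again. There are thus at most $m^2$ generations.

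(ii) Let $r=m-1$, $N=32\beta^{-r}$, $x^0=-3N^r$, $T=6N^r$, and
$$g_0=1,\qquad g_i(x)=1+\beta^i\big(N^{-2i}x^2-1\big),\quad i=1,\dots,r.$$
Any two of these functions meet exactly twice. For $i\ge1$, the function $g_i$ is below all the others by at least $\frac12\beta^i$ on the two intervals $\frac14N^i\le|x|\le\frac12N^i$. The function $g_0$ is below the others by at least $3\beta^r$ on the two intervals $2N^r\le|x|\le3N^r$. Call these the *test intervals* of $g_i$ and $g_0$.

Start with the procedure $0$ alone. All iterates then satisfy $x(T)\ge3N^r$. Put $F_W=\min\{g_i:i\in W\cup\{0\}\}$. We claim that $\xi^k$ has the profile $F_W$, where $W$ is the set of positions of the ones in the binary expansion of $k-1$. This is clear for $k=1$.

Assume the claim for some $k<2^r$. Let $\nu$ be the least positive index outside $W$, and put $W'=\{\nu\}\cup\{i\in W:i>\nu\}$. By (19), procedure $\nu$ has a slope index not greater than $-\frac12H\beta^\nu$. Those of the procedures $i<\nu$ are nonnegative, and those of $i>\nu$ are at least $-2H\beta^{\nu+1}$. So $\nu$ is inserted, at a point where $|x|<N^\nu$.

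The generated structure contains $\nu$ once. On each side of it there are the procedure $0$ and all procedures $i\in W$ with $i>\nu$, in the order of their test intervals. This structure can therefore realize $F_{W'}$. That function exceeds $F_{W\cup\{\nu\}}$ only for $|x|\le N^{\nu-1}$, and by at most 1. The next profile $G$ takes the state at least as far as $F_{W'}$ does, and so
$$\int_{-3N^r}^{3N^r}\big(G-F_{W\cup\{\nu\}}\big)\,dx\le2N^{\nu-1}.$$

By the choice of $N$, for each $i\in W'\cup\{0\}$ the profile $G$ must use $g_i$ in both its test intervals. The $g_i$ are affine in $x^2$, so the set where $g_i$ is the strict minimum of the available functions meets each half-axis in one interval. By Lemma 1, $G=g_i$ on that set. Since $\nu$ occurs only once, its arc also covers the gap between its two intervals. Hence $G=F_{W'}$, which proves the claim. For $k=2^r$ the profile is the minimum of all the functions, and the algorithm stops. ■

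## 7. Observations on upper bounds

We return to system (1) and the double integrator. Call a structure *ordered* if the second components $P_2$ strictly increase along it.

**Assumption 1.** *The cost is convex with $\partial_1q>0$, the procedures are constant with distinct second components, the starting structure is ordered, and $\gamma=1$.*

The problems of Theorems 1 and 2 with $\gamma=1$ satisfy this assumption.

**Observation 1.** *Under Assumption 1, Algorithms 1 and 2 make at most $2^m-1$ iterations.*

**Proof.** For an ordered node-stationary decision, the function $\ell_{S(t)}(t)$ is concave, and so it is the minimum of its own lines. By convexity of $q$, the decision is optimal among all those that use only its procedures. Its cost is thus determined by a nonempty subset of $\Xi$.

An eligible $P$ is absent from the structure. The function $\theta\mapsto D_{P,\theta}$ has the increasing nonzero slopes $p_1(S(\theta)_2-P_2)$. Its only minimizer is the node, possibly $0$ or $T$, at which $P$ fits into the order. The generated structure is therefore ordered, and so are its subsequences. Since the cost decreases, no subset occurs twice. ■

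In the class described by Assumption 1, the worst case for odd $m$ thus lies between $2^{(m+1)/2}-1$ and $2^m-1$. So a bound obtained by counting structures has the right order in the exponent. The next observation shows that the slow convergence in this class is caused by the reductions.

**Observation 2.** *Let Assumption 1 hold. Modify Algorithm 1 so that Step 1 minimizes the cost globally over the ordered structure formed by all procedures used so far, including those whose arcs have vanished. Then at most $m$ iterations are made.*

**Proof.** Suppose that a procedure of this structure had a negative slope index at the reduced minimizer. As in the previous proof, its least index would occur at its own place in the order. Opening its arc there would lower the cost, which is impossible. So each generation brings in a new procedure. ■

The lower bounds concern exact stationarity. Like the Klee–Minty example, they rely on widely separated scales, and they do not say that a moderate tolerance is hard to reach. They also leave aside generation rules which ignore the test $D_{P,\theta}\le\gamma D$. We have not determined the exact base of the exponential, nor whether a quadratic cost can force exponentially many iterations for the double integrator.
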